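# On the number of particles that the central limit theorem justifies in particle filter Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt et al. (2012) recommend running particle filter Markov chain Monte Carlo with $N=\gamma^2/0.92^2$ particles, where $\gamma^2$ is the variance in the central limit theorem for the simulated likelihood. If $\gamma^2$ is linear in the sample size $T$, this suggests a cost of order $T^2$. We determine what the asymptotic variance guarantees when nothing else is assumed about the model or the data. First, the posterior mean of the log likelihood error, usually approximated by $\gamma^2/(2N)$, never exceeds $\gamma^2/\sqrt N$. We find the best constant for every $N$, and show that order $\gamma^4$ particles are sufficient and can be necessary. Second, if the asymptotic variance grows at most linearly along the sample, the worst case number of particles has exact order $T^{3/2}/\log T$. Third, the acceptance rate can approximate any continuous function of $N$, so a pilot run at one value of $N$ gives no guarantee at a larger one.

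Keywords: Asymptotic variance; Feynman–Kac model; Pseudo-marginal method; Simulated likelihood.

## 1 Introduction

This article is about the choice of the number of particles $N$ in the particle filter Markov chain Monte Carlo (PMCMC) method of Andrieu et al. (2010). Pitt et al. (2012) approximate the error $Z$ in the log of the simulated likelihood by a normal variable with variance $\gamma^2/N$. Here $\gamma^2$ is the asymptotic variance as $N\to\infty$ with the data fixed. They derive the choice $N=\gamma^2/0.92^2$, with an acceptance rate near one half, and argue informally that PMCMC costs $O(T^2)$ for $T$ observations. The rule thus applies a limit theorem in $N$ at a value of $N$ comparable to the limiting variance itself. We ask how many particles the value of $\gamma^2$ justifies on its own.

Our first contribution is a finite sample bound involving only $\gamma^2$ and $N$. For every model, data set and sample size, the posterior mean of $Z$ is at most $\gamma^2/\sqrt N$. The rate $N^{-1/2}$ is attained, and we identify the best constant. Hence order $\gamma^4$ particles always suffice, whereas $N=\gamma^2/0.92^2$ can give an acceptance rate below $\exp(-\sqrt N/10)$.

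Our second contribution concerns the $O(T^2)$ cost. Suppose that for each $t$ the asymptotic variance for the first $t$ observations is at most a constant times $t$. We prove that order $T^{3/2}/\log T$ particles then suffice. We also construct one model and one infinite data sequence for which this many are needed. The worst case cost of PMCMC under linear variance growth therefore has exact order $T^{5/2}/\log T$.

Our third contribution concerns pilot runs, which are used in practice to estimate $\gamma^2$. We show that the acceptance rate need not increase with $N$. With four states, it can follow any prescribed continuous curve.

Doucet et al. (2015) and Sherlock et al. (2015) extend the tuning rule to other proposals, again for normal errors with variance proportional to $1/N$. Sherlock (2024) shows that the inefficiency is governed by the variance of the simulated likelihood itself, and not by that of its logarithm. Bérard et al. (2014) prove the normal approximation for $N$ proportional to $T$. They assume weights that are uniformly bounded above and below, and exponential forgetting.

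The finite sample bounds known to us need more than the asymptotic variance. Cérou et al. (2011) assume uniform mixing and Whiteley (2013) assumes drift conditions. Del Moral & Gerber (2026) treat filtering errors on non-compact spaces under local minorization conditions. Le Fay et al. (2026) and Golowich et al. (2026) study the complexity of related samplers. Closest to our proofs are Andrieu et al. (2018) and Huggins & Roy (2019), who control the conditional particle filter through uniform bounds on the functions $h_{s,t}$ defined below. We start from the same conditional expectation, but have only second moments of $h_{s,t}$ available.

Importance sampling is much better understood. Agapiou et al. (2017) and Chatterjee & Diaconis (2018) relate its sample size to divergences. Averaging more independent weights always improves the sampler (Andrieu & Vihola, 2016), by an amount that Sherlock et al. (2017) bound. Our results show that neither the sufficiency of order $\gamma^2$ samples nor this monotonicity extends to the particle filter.

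## 2 The simulated likelihood and its error

### 2.1 Particle filters

The parameter $\theta$ and the data are fixed unless stated otherwise. The data need not come from the model. Let $X_1,X_2,\ldots$ be a Markov chain with initial law $M_1$ and transition kernels $M_t$. Let $G_t\ge0$ be finite weight functions, and put
$$L_0=1,\qquad L_t=E\prod_{s=1}^tG_s(X_s).$$
Our only standing assumption is that $0<L_t<\infty$. We write $\mu(f)=\int f\,d\mu$.

**Algorithm 1.** *Set $\mu_1=M_1$. For $t=1,\ldots,T$:*

1. *Draw $x_t^1,\ldots,x_t^N$ independently from $\mu_t$, and let $\eta_t^N$ be their empirical measure.*
2. *Set $\mu_{t+1}=\sum_iG_t(x_t^i)M_{t+1}(x_t^i,\cdot)\big/\sum_iG_t(x_t^i)$.*

The simulated likelihood is $\widehat L_t=\prod_{s\le t}\eta_s^N(G_s)$. If all the weights vanish at some time, it is zero from then on. Put
$$W_t=\widehat L_t/L_t,\qquad W_0=1,\qquad W=W_T,\qquad Z=\log W .$$

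The standard filter has $X_t=x_t$ and $G_t=p(y_t|x_t)$. The fully adapted filter has $X_t=x_{t-1}$, $G_t=p(y_t|x_{t-1})$ and $M_{t+1}=p(x_t|x_{t-1},y_t)$. In both cases $L_t=p(y_{1:t})$. A general auxiliary filter also has this form, on pairs of states (Johansen & Doucet, 2008).

Conversely, each of our examples has finitely many states at each time. It is therefore the standard filter for a binary series with $\Pr(y_t=1|x_t)\propto G_t(x_t)$ and data $y_t\equiv1$. Attaching $y_t$ to the lagged state makes it a fully adapted filter.

### 2.2 The asymptotic variance

For $s\le t$ define
$$\eta_s(f)=\frac{E\{f(X_s)\prod_{r<s}G_r(X_r)\}}{L_{s-1}},\qquad 
h_{s,t}(x)=\frac{L_{s-1}}{L_t}\,E\Big\{\prod_{r=s}^tG_r(X_r)\,\Big|\,X_s=x\Big\}.$$
Then $\eta_s(h_{s,t})=1$. For the standard filter, $h_{s,t}=p(x_s|y_{1:t})/p(x_s|y_{1:s-1})$. Let
$$\gamma_t^2=\sum_{s=1}^t\eta_s\{(h_{s,t}-1)^2\}. \tag{1}$$
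This is the variance in the central limit theorem for $\sqrt N(W_t-1)$ (Del Moral, 2004, Chapter 9), and $\gamma_T^2$ is the $\gamma^2(\theta)$ of Pitt et al. (2012). We take (1) as the definition and do not use the limit theorem.

### 2.3 Effect of the error on the sampling scheme

We measure the error by
$$K=E(W\log W),\qquad \Delta=E|W-1|,\qquad \alpha_N=E\min(W,W'),$$
where $W'$ is an independent copy of $W$. The PMCMC target weights the law of the filter by $W$, so $K$ is the posterior mean of $Z$ tabulated by Pitt et al. (2012). Pinsker's inequality gives $\Delta^2\le2K$.

Suppose that $\theta$ is proposed from its posterior (the perfect proposal) and that the law of $W$ is free of $\theta$. Then $\alpha_N$ is the stationary acceptance rate. The proof of Lemma 4 of Pitt et al. (2012) gives the inefficiency as $\mathrm{IF}=2E\{W/\varrho(W)\}-1$, where $\varrho(w)=E\min(1,W'/w)$. That step does not use normality. Jensen's inequality and $\varrho(w)\le 1/w$ give the last two of the bounds
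$$\alpha_N\le\Pr(W>0),\qquad \mathrm{IF}\ge1/\alpha_N,\qquad \mathrm{IF}\ge2E(W^2)-1. \tag{2}$$

A small $\Delta$ ensures good performance even when the law of $W$ depends on $\theta$.

**Lemma 1.** *Let $\pi$ be the posterior of $\theta$, and let $\bar\Delta=\int\Delta(\theta)\pi(\theta)d\theta$. Suppose that the PMCMC chain is stationary.*

*(i) For any proposal, its acceptance rate is at least that of the exact likelihood sampler minus $\bar\Delta$.*

*(ii) For an independent proposal $q$ with $\pi\le\Lambda q$, and any $f$ with $|f|\le1$,*
$$E\Big|\frac1J\sum_{j=1}^Jf(\theta_j)-\pi(f)\Big|\le2\sqrt{\Lambda/J}+4\bar\Delta .$$

Part (i) is due to Andrieu & Vihola (2015). Part (ii) is a truncation argument in the spirit of Andrieu et al. (2022). All proofs are in the appendix.

## 3 Analysis of the worst case for finite $N$

### 3.1 Using the variance for the full sample

Let $\psi(w)=w\log w$, and let $B_{N,r}$ be binomial with parameters $N$ and $r$. Define
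$$c_N=\sup_{0<r<1}\frac{E\,\psi\{B_{N,r}/(Nr)\}}{2(r^{-1/2}-1)}.$$

**Theorem 1.**

*(i) For every model and all $T$ and $N$,*
$$K\le c_N\gamma_T^2\le\gamma_T^2/\sqrt N .$$

*(ii) For each $N$, no constant smaller than $c_N$ is valid in (i). If $P_\lambda$ is Poisson with mean $\lambda$, then*
$$\lim_{N\to\infty}\sqrt N\,c_N=\tfrac12\max_{\lambda>0}\sqrt\lambda\,E\psi(P_\lambda/\lambda)\approx0.39 .$$

*(iii) For every $N\ge2$ and $v>0$, there is a three state model with $\gamma_T^2=v$ and*
$$\alpha_N\le\Pr(W>0)\le\exp\{-v/(8\sqrt N)\}.$$

Thus $W\to1$ in mean whenever $N/\gamma_T^4\to\infty$, however fast $T$ grows. When $N/\gamma_T^4\to0$, the acceptance rate can tend to zero. Taking $v=0.92^2N$ in (iii) gives $\alpha_N\le\exp(-\sqrt N/10)$, where the normal approximation predicts $0.5153$. By contrast, importance sampling ($T=1$) always has $K\le\log(1+\gamma_1^2/N)$.

The bound $K\le\gamma_T^2/\sqrt N$ uses only the conditional mean and variance at each step. With $\gamma_T^2$ still given by (1), it therefore also holds for stratified and residual resampling, whose conditional variances are no larger (Douc et al., 2005).

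### 3.2 Using the variances along the sample

The argument for an $O(T^2)$ cost supposes that the variance accumulates steadily. This restricts $\gamma_t^2$ for every $t\le T$, and the extra information improves the guarantee.

**Theorem 2.**

*(i) For every model, $T\ge2$ and $N$,*
$$\Delta^2\le\frac{16\,\big(T+\max_{t\le T}\gamma_t^2\big)\sqrt T}{N\log T}.$$

*(ii) Let $a\ge1$ and $N_T^*=aT^{3/2}/(200\log T)$. There is one model, defined for all times, such that $\gamma_T^2\le28aT$ for all $T$, and such that for $T\ge4$*
$$\gamma_T^2\ge aT/20\qquad\text{and}\qquad\Pr(W_T>0)\le\epsilon_T\,N/N_T^*\quad\text{for all }N\le N_T^* .$$
*Here $\epsilon_T\le1$ and $\epsilon_T\to0$. In particular, $N\times\mathrm{IF}\ge N_T^*$ for every $N$.*

So a variance of order $T$ is compatible with a simulated likelihood that is almost always zero when $N$ is proportional to $T$. The stability assumptions of Bérard et al. (2014) therefore cannot be replaced by a condition on the order of the variance. The probability bound in (ii) holds for any resampling scheme that keeps $N$ particles.

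We call $JNT$ the work of $J$ iterations of PMCMC.

**Corollary 1.** *Fix $C\ge28$ and $0<\epsilon<1$. Consider all models with $\gamma_t^2(\theta)\le Ct$ for all $t\le T$ and all $\theta$, and run the stationary sampler with the perfect proposal. The worst case work needed to estimate each $\pi(f)$, $|f|\le1$, with mean absolute error at most $\epsilon$ has exact order $T^{5/2}/\log T$.*

The hypothesis is needed for all $t$. If only $\gamma_T^2=O(T)$ is known, order $T^2$ particles suffice by Theorem 1, and Section 5.3 shows that order $T^2/\log^2T$ can fail.

### 3.3 Using a pilot run

Theorems 1 and 2 take the asymptotic variance as known. A pilot run reveals only the behavior of the filter at one finite $N$. The next result shows that this behavior cannot in general be extrapolated, upwards or downwards.

**Theorem 3.** *Let $0<x_0<x_1$, let $\varphi:[x_0,x_1]\to[0,1]$ be continuous, and let $\epsilon>0$. There is a $T$ such that, for every large enough $n$, some four state model of length $T$ satisfies*
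$$|\alpha_N-\varphi(N/n)|\le\epsilon\qquad\text{for all integers }N\in[x_0n,x_1n].$$

For example, the acceptance rate can exceed $0.99$ with $n$ particles, fall below $0.01$ with one percent more, and exceed $0.99$ again with two percent more. Since $\min(w,w')$ is concave, the simulated likelihood is not monotone in $N$ in the convex order.

### 3.4 Computational considerations

The first part of the next lemma shows how a choice of $N$ proportional to $\gamma_T^2$ can fail. The second explains why our guarantees concern $K$ and $\Delta$, and not the inefficiency.

**Lemma 2.**

*(i) For $w\ge1$ and $\epsilon>0$,*
$$\Pr\Big(|W-1|>\epsilon,\ \max_{t<T}W_t\le w\Big)\le\frac{w\gamma_T^2}{N\epsilon^2}.$$

*(ii) For every $N$ and $\delta>0$, the inefficiency is unbounded over models with $T=2$ and $\max(\gamma_1^2,\gamma_2^2)\le2\delta$.*

When $N$ is well above $\gamma_T^2$, a failure thus almost always involves a large overestimate of the likelihood at an earlier time. This suggests comparing the running log likelihoods of replicate filters, in addition to their final values. By Theorem 3, the comparison should be made at the $N$ that will actually be used.

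Our examples are time inhomogeneous, and their data are improbable under the model. They do not conflict with the experiments of Pitt et al. (2012), where the $1/N$ law is accurate. Their zero weights are only a convenience. For a finite model and given $N$, both $\gamma_t^2$ and $\alpha_N$ are continuous in the weights and the transition probabilities.

## 4 Conclusions

The asymptotic variance controls the particle filter at finite $N$ without mixing conditions, bounded weights or correct specification. In this generality the required number of particles has order $\gamma^4$. Under linear growth of the variance it has order $T^{3/2}/\log T$. Both orders are sharp, so the familiar orders $\gamma^2$ and $T$ depend on further properties of the model and the data.

## 5 Appendix

### 5.1 Preliminaries and proofs of Lemmas 1 and 2

In proving upper bounds, we may assume that the variances appearing in them are finite.

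For $1\le s\le t$, put $V_{s,t}=W_{s-1}\eta_s^N(h_{s,t})$, and let $V_{0,t}=1$. Since $h_{s-1,t}=(L_{s-2}/L_{s-1})G_{s-1}M_sh_{s,t}$, every configuration of particles satisfies
$$V_{s-1,t}=W_{s-1}\mu_s(h_{s,t}),\qquad V_{t,t}=W_t. \tag{3}$$

We use two known results. The first is unbiasedness (Del Moral, 2004, Proposition 7.4.1): for $f\ge0$,
$$E\{W_{s-1}\mu_s(f)\}=\eta_s(f). \tag{4}$$

The second is the conditional filter representation (Andrieu et al., 2010, Section 4). Under $P^*$, draw a path $X^*_{1:T}$ whose density with respect to the law of $X_{1:T}$ is $\prod_tG_t/L_T$. Given the path, run Algorithm 1 with one particle at time $t$ set to $X_t^*$ and the other $N-1$ drawn independently from $\mu_t$. Then, for $F\ge0$,
$$E\{WF(W)\}=E^*F(W). \tag{5}$$
Under $P^*$, the law of $X_s^*$ has density $h_{s,T}$ with respect to $\eta_s$.

Our examples consist of consecutive *blocks*, each started afresh from a fixed law. Both $L_t$ and $\widehat L_t$ then factor over the blocks, and the factors of $\widehat L_t$ are independent. By (1), $\gamma_t^2$ is the sum of the variances of the complete blocks and of the current partial block.

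*Proof of Lemma 1.* The acceptance rate is
$$\iint E\min\{\pi(\theta)q(\theta'|\theta)W,\ \pi(\theta')q(\theta|\theta')W'\}\,d\theta\,d\theta',$$
where $W$ and $W'$ are generated at $\theta$ and $\theta'$. Now $\min(xW,x'W')\ge\min(x,x')\{1-(1-W)_+-(1-W')_+\}$ and $E(1-W)_+=\Delta(\theta)/2$. This gives (i).

For (ii), let $\tilde\pi$ be the stationary law of $(\theta,w)$ and let $A=\{w\le2\}$. Since $w\le2(w-1)$ off $A$, we have $\tilde\pi(A^c)\le\bar\Delta$. We may assume $\bar\Delta<1$. Put $c=\tilde\pi(f|A)$ and $f_1=(f-c)1_A$. Then $f-\pi(f)-f_1$ is the centered version of $(f-c)1_{A^c}$, so its $L^1$ norm is at most $4\bar\Delta$.

The ratio of target to proposal is at most $2\Lambda$ on $A$. Hence the Dirichlet form of the chain satisfies, for all $g\in L^2(\tilde\pi)$,
$$2\Lambda\,\mathcal E(g)\ge\tilde\pi(A)^2\operatorname{Var}(g|A)\ge\tilde\pi(f_1g)^2 .$$
The spectral measure $\nu$ of $f_1$ therefore has $\int(1-\lambda)^{-1}\nu(d\lambda)\le2\Lambda$. By reversibility, the average of $f_1$ over $J$ iterates has second moment at most $J^{-1}\int2(1-\lambda)^{-1}\nu(d\lambda)\le4\Lambda/J$. □

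*Proof of Lemma 2.* Let $I_s$ be the indicator that $W_0,\ldots,W_{s-1}\le w$. By (3), the sum $\sum_sI_s(V_{s,T}-V_{s-1,T})$ has martingale increments. By (4), its second moment is
$$\frac1N\sum_sE\{I_sW_{s-1}^2\operatorname{Var}_{\mu_s}(h_{s,T})\}\le\frac wN\sum_sE\big[W_{s-1}\mu_s\{(h_{s,T}-1)^2\}\big]=\frac{w\gamma_T^2}N .$$
The sum equals $W-1$ when $\max_{t<T}W_t\le w$. Chebyshev's inequality gives (i).

For (ii), take $\delta\le1<\beta$. At both times, give the states $0,1,\partial$ the weights $1,\beta,0$. Start in state 1 with probability $p=\delta/\beta^2$, and otherwise in the absorbing state 0. State 1 is retained with probability $1/\beta$ and otherwise moves to $\partial$.

Then $L_1=L_2=1+p(\beta-1)\in[1,2]$, and each $\eta_s(h_{s,t}^2)$ is at most $1+p\beta^2=1+\delta$. Under $P^*$ the path is $(1,1)$ with probability at least $p\beta/2$, and in that case $W\ge\beta^2/(2N^2)$. By (5), $E(W^2)\ge\delta\beta/(4N^2)$. Let $\beta\to\infty$ and use (2). □

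### 5.2 Proof of Theorem 1

**Lemma 3.** *Let $\bar\omega$ be the average of $N$ independent copies of $\omega\ge0$, where $E\omega=1$ and $E\omega^2=1/r$. Then $E\psi(\bar\omega)\le2c_N(r^{-1/2}-1)$. Moreover, $c_N\le N^{-1/2}$.*

*Proof.* By Jensen's inequality under the law weighted by $\omega$, we have $E(\omega e^{-s\omega})\ge e^{-s/r}$. Integrating over $s$ gives $Ee^{-s\omega}\le1-r+re^{-s/r}$ for $s\ge 0$, as in Bennett (1962). So the Laplace transform of $\bar\omega$ is at most that of $B_{N,r}/(Nr)$.

Next,
$$\psi(w)-w+1=\int_0^\infty\{e^{-sw}-e^{-s}+se^{-s}(w-1)\}\,s^{-2}ds ,$$
because both sides vanish with their first derivative at $w=1$ and have second derivative $1/w$. The integrand is nonnegative. Taking expectations gives $E\psi(\bar\omega)\le E\psi\{B_{N,r}/(Nr)\}$, which proves the first claim.

Put $v=1/r-1$. Weighted Jensen gives $E\psi(\bar\omega)\le\log E(\bar\omega^2)$, and so
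$$E\psi(\bar\omega)\le\log(1+v/N)\le2\big(\sqrt{1+v/N}-1\big)=\frac{2(\sqrt{N+v}-\sqrt N)}{\sqrt N}\le\frac{2(\sqrt{1+v}-1)}{\sqrt N}. \tag{6}$$
Applied to $\bar\omega=B_{N,r}/(Nr)$, this proves the second claim. □

*Proof of Theorem 1(i).* Write $V_s=V_{s,T}$ and $h=h_{s,T}$, and condition on the particles before time $s$. If $V_{s-1}=0$ then $V_s=0$. Otherwise (3) gives $V_s=V_{s-1}\bar\omega$, where $\omega=h(x)/\mu_s(h)$ and $x\sim\mu_s$. By Lemma 3, the conditional mean of $\psi(V_s)-\psi(V_{s-1})$ is
$$V_{s-1}E\psi(\bar\omega)\le2c_NW_{s-1}\big\{\sqrt{\mu_s(h^2)}-\mu_s(h)\big\}\le c_NW_{s-1}\mu_s\{(h-1)^2\}.$$
The last step uses $2\sqrt z\le1+z$. The final expression is linear in $W_{s-1}\mu_s$, so (4) gives its expectation. Summing over $s$ yields $K\le c_N\gamma_T^2$. □

*Proof of Theorem 1(ii) and (iii).* Fix $p,r\in(0,1)$ and an integer $m$, and put $\beta=r^{-1/2}$. Define a block of length $m+2$ as follows.

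- It starts in state 1 with probability $p$, and otherwise in state 0.
- The state is unchanged up to time $m+1$. At time $m+2$, state 1 is retained with probability $r$ and otherwise moves to $\partial$, while state 0 is retained.
- The first $m$ weights equal 1. At the last two times, the states $0,1,\partial$ have weights $1,\beta,0$.

Since $r\beta^2=1$, we have $L_{m+2}=1$ and $h_{s,m+2}=1$ on $\{0,1\}$ for $s\le m+1$. With $\ell=L_{m+1}=1+p(\beta-1)$, the last term of (1) gives
$$\gamma_{m+2}^2=\ell(1-p+p\beta r\beta^2)-1=\ell^2-1=2p(\beta-1)+p^2(\beta-1)^2 .$$

Up to time $m+1$, the fraction of particles in state 1 is a Wright–Fisher martingale with mean $p$. So the probability that all particles are in state 1 at time $m+1$ tends to $p$ as $m\to\infty$. On that event, $W$ is distributed as $B_{N,r}/(Nr)$. Since $\psi(w)-w+1\ge0$,
$$\liminf_{m\to\infty}K\ge p\,E\psi\{B_{N,r}/(Nr)\}.$$
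Divide by $\gamma_{m+2}^2$, let $p\to0$, and take the supremum over $r$. This shows that $c_N$ is the best constant.

For the limit, put $r=\lambda/N$ and let $f_N(\lambda)$ be $\sqrt N$ times the ratio defining $c_N$. By the first inequality in (6), and because $2(1-\sqrt r)\ge1-r$,
$$f_N(\lambda)\le\frac{\sqrt\lambda}{1-r}\log\Big(1+\frac{1-r}\lambda\Big).$$
This is at most $\lambda^{-1/2}$, and it is at most $2\sqrt\lambda\log(1+1/\lambda)$ when $r\le1/2$. So only a compact range of $\lambda$ in $(0,\infty)$ matters. On that range, the Poisson limit and bounded second moments give $f_N(\lambda)\to\frac12\sqrt\lambda\,E\psi(P_\lambda/\lambda)$ uniformly. Numerically, the maximum is near $\lambda=0.2$.

For (iii), take $r=1/N$ and join $R$ blocks, with $p$ chosen so that $\ell^2-1=v/R$. Then $\gamma_T^2=v$. As $R\to\infty$,
$$Rp\to\frac v{2(\sqrt N-1)}>\frac v{2\sqrt N}.$$
As $m\to\infty$, the probability that a given block returns zero has lower limit at least $p(1-1/N)^N\ge p/4$. Hence $\limsup_m\Pr(W>0)\le e^{-Rp/4}$. Take $R$ and then $m$ large. □

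### 5.3 Proof of Theorem 2

*Proof of Theorem 2(i).* We work under $P^*$. Let $u_t=E^*(W_t|X^*_{1:T})$, so that $u_0=1$. Given the path and the particles before time $s$, the mean of $V_{s,t}$ is
$$W_{s-1}\Big\{\frac{h_{s,t}(X_s^*)}N+\Big(1-\frac1N\Big)\mu_s(h_{s,t})\Big\}\le V_{s-1,t}+\frac{W_{s-1}h_{s,t}(X_s^*)}N ,$$
by (3). Therefore
$$u_t\le1+\frac1N\sum_{s=1}^tu_{s-1}h_{s,t}(X_s^*). \tag{7}$$

Let $H_s=h_{s,T}(X_s^*)$, which is almost surely positive and finite. Define
$$b_t^2=\sum_{s\le t}\frac{h_{s,t}(X_s^*)^2}{H_s},\qquad S=b_T^2=\sum_{s\le T}H_s,\qquad Q=\sum_{t<T}b_t^2 .$$
Dividing by $H_s$ cancels the density of $X_s^*$, so $E^*b_t^2\le\sum_{s\le t}\eta_s(h_{s,t}^2)=t+\gamma_t^2$. With $D=T+\max_{t\le T}\gamma_t^2$, it follows that
$$E^*S\le D,\qquad E^*Q\le TD,\qquad E^*\sqrt{SQ}\le D\sqrt T. \tag{8}$$

We now bound the solution of (7) pathwise. Put $R_t=\sum_{s\le t}H_su_{s-1}^2$. By the Cauchy–Schwarz inequality, $u_t\le1+b_t\sqrt{R_t}/N$. Hence
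$$R_{t+1}=R_t+H_{t+1}u_t^2\le R_t\big(1+2H_{t+1}b_t^2/N^2\big)+2H_{t+1}.$$
Iterate from $R_1=H_1$, and use $1+z^2\le e^z$ for $z\ge0$. This gives
$$R_T\le2S\exp\Big(\frac{\sqrt2}N\sum_{t<T}\sqrt{H_{t+1}}\,b_t\Big)\le2S\exp\big(\sqrt{2SQ}/N\big).$$
Since $b_T=\sqrt S$,
$$u_T\le1+\frac{\sqrt2\,S}N\exp\Big(\frac{\sqrt{SQ/2}}N\Big). \tag{9}$$

Next we relate $u_T$ to $\Delta$. By the Cauchy–Schwarz inequality, (5), and Jensen's inequality given the path,
$$\Delta^2\le2E\frac{(W-1)^2}{W+1}=4-8E^*\frac1{1+W}\le4E^*\frac{u_T-1}{u_T+1}\le4E^*\min\Big\{1,\frac{(u_T-1)_+}2\Big\}.$$

Put $\lambda=D\sqrt T/N$. By (8) and Markov's inequality, the exponent in (9) exceeds $\frac14\log T$ with probability at most $2\sqrt2\,\lambda/\log T$. Otherwise $(u_T-1)_+/2\le ST^{1/4}/(\sqrt2N)$, and the mean of this bound is at most $\lambda T^{-1/4}/\sqrt2$. Finally $T^{-1/4}\le4/(e\log T)$, so
$$\Delta^2\le8\sqrt2\,(1+1/e)\,\lambda/\log T\le16\lambda/\log T. \qquad\square$$

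*Proof of Theorem 2(ii).* For $k\ge1$, we build a block with
$$n=2^k,\qquad\beta=\sqrt{kn}\in[1,n],\qquad H=an,\qquad\text{length }d_k=2kn .$$

*The block.* Times $2j-1$ and $2j$ form *slot* $j$. Slots $(i-1)n+1,\ldots,in$ form *round* $i$. A state is either an absorbing state $\partial$ of weight zero, or a *ticket* naming a slot in rounds $1,\ldots,k+1$. A ticket may carry a mark. Round $k+1$ is never reached. The initial state is an unmarked ticket, uniform on round 1. Slot $j$ proceeds as follows.

- At time $2j-1$, marks are removed. Ticket $j$ has weight $\beta$, and the other tickets have weight 1.
- At time $2j$, ticket $j$ is exchanged, with probability $1/(\beta H)$, for a marked ticket drawn uniformly from the next round. Otherwise it moves to $\partial$. The other tickets are unchanged. Marked tickets have weight $H$, and unmarked tickets have weight 1.

From any ticket, the expected product of the two weights in a slot is 1. Hence $L_{2j}=1$, and slot $j$ spreads the mass of ticket $j$ evenly over the next round. So $\eta_{2j-1}$ is carried by the tickets. It gives mass $1/n$ to ticket $j$ and at most $1/n$ to any other. Consequently $L_{2j-1}=\ell:=1+(\beta-1)/n\in[1,2]$. The measure $\ell\eta_{2j}$ gives total mass $1-1/n$ to unmarked tickets and $1/(nH)$ to marked tickets.

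*Variance at even times.* Let $t$ be even. For odd $s$, we have $h_{s,t}=1$ on tickets, so the term in (1) vanishes. For even $s$, we have $h_{s,t}=\ell G_s$, so the term is
$$\ell\{1+(H-1)/n\}-1\in[a/2,\,3a].$$
Thus $at/4\le\gamma_t^2\le3at/2$.

*Variance at odd times.* Let $t=2j-1$ and $s\le t$. On the support of $\eta_s$ we have $h_{s,t}=c\,h_{s,t+1}/\ell$. Here $c=\beta$ on ticket $j$, $c=\ell$ on tickets of rounds before that of $j$, and $c=1$ otherwise. Therefore
$$\gamma_t^2\le\gamma_{t+1}^2+\beta^2\sum_{s\le t}\eta_s\big(h_{s,t+1}^2\,1_{\{\text{ticket }j\}}\big).$$
Ticket $j$ has positive mass only during its own round and the preceding one. So at most $2n$ odd and $2n$ even values of $s$ contribute. An odd value contributes at most $1/n$. An even value contributes at most $\ell(1/n+H/n^2)\le4a/n$. The sum is thus at most $10a$. Throughout the block,
$$\gamma_t^2\le3akn+10a\beta^2=6.5\,ad_k .$$

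*Extinction.* Let $D_i$ be the number of distinct tickets of round $i$ ever held by a particle. Then $D_1\le n$. If no particle holds ticket $j$ at time $2j-1$, slot $j$ issues no new ticket. Otherwise at most $N$ particles attempt the exchange, so the expected number of new tickets is at most $N/(\beta H)$. Hence $ED_{i+1}\le\{N/(\beta H)\}ED_i$.

The block returns a positive estimate only if $D_{k+1}\ge1$. This has probability at most
$$n\Big(\frac N{\beta H}\Big)^k=2^{-k}\Big(\frac{4N}{\beta H}\Big)^k. \tag{10}$$

*Joining the blocks.* Run the blocks $k=1,2,\ldots$ in order. For $T\ge4=d_1$, let $k$ be the last block completed by time $T$. We have $d_{k+1}\le4d_k$ and $d_1+\cdots+d_{k+1}=4d_k+4\le5d_k$. Thus $T/5\le d_k\le T$, and
$$aT/20\le ad_k/4\le\gamma_T^2\le1.5\,aT+6.5\,ad_{k+1}\le28aT .$$
For $T<4$ we have $\gamma_T^2\le26a$, so the upper bound holds there too.

Since $k\le\log_2T$,
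$$\frac{\beta H}4=\frac{a(d_k/2)^{3/2}}{4k}\ge\frac{a(T/10)^{3/2}}{4\log_2T}\ge N_T^* .$$
For $N\le N_T^*$, (10) now gives $\Pr(W_T>0)\le2^{-k}N/N_T^*$. We take $\epsilon_T=2^{-k}$. The bound on $N\times\mathrm{IF}$ follows from (2) when $N\le N_T^*$, and from $\mathrm{IF}\ge1$ otherwise. □

The even time calculation and (10) hold for any $\beta\in[1,n]$. A single block with $\beta=H=n$ has $T=2kn$ and $\gamma_T^2\le3T/2$, while $\Pr(W>0)\le2^{-k}$ for all $N\le n^2/4$. This proves the claim that ends Section 3.2.

*Proof of Corollary 1.* For the upper bound, take $J=\lceil16/\epsilon^2\rceil$. By Theorem 2(i), some $N$ of order $T^{3/2}/\log T$ gives $\bar\Delta\le\epsilon/8$. Now apply Lemma 1(ii) with $\Lambda=1$.

For the lower bound, use the model of Theorem 2(ii) with $a=1$ at every $\theta$. Choose the prior and $f$ so that $f=\pm1$ and $\pi(f)=0$. If $JN\le N_T^*$, the chain accepts some proposal with probability at most $J\alpha_N\le\epsilon_T$. If it accepts none, the error is 1. The mean absolute error is thus at least $1-\epsilon_T$, which exceeds $\epsilon$ for large $T$. □

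### 5.4 Proof of Theorem 3

Fix integers $j\ge0$ and $m\ge2$. For $n>j+1$, define a block of type $(j,m)$, of length $m+1$, on the states $0,1,2,\partial$.

The initial probabilities of states 1 and 2 are $1/n$ and $j/n$, and state 0 has the remainder. States 0 and $\partial$ are absorbing, and state 2 moves to $\partial$. State 1 is retained with probability $1/n$ and otherwise moves to $\partial$. State 0 always has weight 1, and $\partial$ has weight 0. The other weights are
$$G_1(2)=n^{3/2},\quad G_1(1)=n^{5/4},\quad G_t(1)=n\ \ (1<t<m),\quad G_m(1)=n^2,\quad G_{m+1}(1)=0 .$$
If state 1 survives to time $m$, it displaces state 0 and the estimate is lost. If state 2 is sampled, it displaces state 1 first.

**Lemma 4.** *Let $n\to\infty$ and $N/n\to x\in(0,\infty)$, and put $u=e^{-x}$. For a block of type $(j,m)$, $W$ converges in distribution to a variable equal to 0 with probability $u^j(1-u)^m$, and to 1 otherwise.*

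*Proof.* Only the path that stays at 0 has positive weight, so $L_{m+1}=1-(j+1)/n\to1$. Let $O_t,A_t,B_t$ count the particles in states $0,1,2$, and let $S_t$ be the total weight at time $t$. Given the past, $O_{t+1}$ is binomial with mean $NO_t/S_t$. If $O_m>0$, then
$$\widehat L_{m+1}=\frac{O_1}N\prod_{t=1}^m\frac{O_{t+1}}{NO_t/S_t}. \tag{11}$$
A factor in the product tends to 1 in probability if its denominator tends to infinity. It equals 1 exactly if $A_t=B_t=0$.

We have $O_1/N\to1$, and $(A_1,B_1)$ converges to independent Poisson variables with means $x$ and $jx$. All orders of magnitude below hold in probability. There are three cases.

If $A_1=B_1=0$, then $\widehat L_{m+1}=1$.

If $B_1\ge1$, then $S_1$ has order $n^{3/2}$. The conditional mean of $O_2$ has order $n^{1/2}$, and that of $A_2$ is $O(n^{-1/4})$. So $A_2=0$ with probability tending to 1, and (11) tends to 1.

If $B_1=0$ and $A_1\ge1$, then $S_1\sim n^{5/4}A_1$. So $O_2$ has order $n^{3/4}$, and $A_2$ is asymptotically Poisson with mean $x$. Suppose that $1<t<m$, that $A_t\ge1$ and that $O_t$ has order $n^{3/4}$. Then $S_t\sim nA_t$. Given the past, $O_{t+1}$ again has order $n^{3/4}$, and $A_{t+1}$ is again asymptotically Poisson with mean $x$. If $A_t=0$ for some $t\le m$, then (11) tends to 1. Otherwise $S_m\ge n^2$, the conditional mean of $O_{m+1}$ is $O(n^{-1/4})$, and $\widehat L_{m+1}=0$ with probability tending to 1.

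The limiting probability that $B_1=0$ and $A_1,\ldots,A_m\ge1$ is $u^j(1-u)^m$. □

*Proof of Theorem 3.* By uniform approximation, we may assume $\varphi>0$. Choose a continuous $f\ge0$ on $[0,1]$ with $\exp\{-2f(e^{-x})\}=\varphi(x)$ on $[x_0,x_1]$. For an integer $d\ge 2$ and each $j=0,\ldots,d-2$, take $R_j=\lfloor\binom djf(j/d)\rfloor$ blocks of type $(j,d-j)$, and join them all. The total length $T$ does not depend on $n$.

By Lemma 4, when $N/n\to x$, $W$ converges in distribution to a Bernoulli variable with success probability
$$P_d(u)=\prod_{j=0}^{d-2}\{1-u^j(1-u)^{d-j}\}^{R_j},\qquad u=e^{-x}.$$
We have $\alpha_N=\int_0^\infty\Pr(W>w)^2dw$. The integrand is at most $\min(1,w^{-2})$, because $EW=1$. Dominated convergence gives $\alpha_N\to P_d(e^{-x})^2$. This holds along every sequence with $N/n\to x\in[x_0,x_1]$. By compactness, $\alpha_N-P_d(e^{-N/n})^2\to0$ uniformly over $N\in[x_0n,x_1n]$.

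It remains to choose $d$. There is a $\rho<1$ with $u^j(1-u)^{d-j}\le\rho^d$ for all $0\le j\le d$ and $u\in[e^{-x_1},e^{-x_0}]$. Uniformly on this interval,
$$-\log P_d(u)=\sum_{j=0}^d\binom djf(j/d)\,u^j(1-u)^{d-j}+O(d\rho^d).$$
The error term covers the rounding, the two omitted terms and the expansion of the logarithm. The sum is the Bernstein polynomial of $f$, which converges uniformly to $f$. Hence $P_d(e^{-x})^2\to\varphi(x)$ uniformly on $[x_0,x_1]$. Take $d$ and then $n$ large. □
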